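\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\Us}{\mathcal U}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Ps}{\mathcal P}
\newcommand{\As}{\mathcal A}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Pn}{\hat P_n}
\newcommand{\dMMD}{d_{\mathrm{MMD}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\trace}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\title{Optimal Uncertainty Sets and Generalization in\\ Distributionally Robust Optimization}
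\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization (DRO) proves generalization by placing the population inside a data-driven uncertainty set. We ask how small such a set can be, allowing sets of any shape and any class of losses. Our main theorem determines the optimal size at each population, up to constant factors, as the value of a maximum mean discrepancy (MMD) DRO problem posed on the space of distributions. It holds at every sample size and for arbitrarily small failure probability when the candidate populations have bounded density ratios, and asymptotically for Donsker classes with no restriction on the candidates. The proof shows that the second moment method of minimax testing is tight, up to a constant factor in sample size, for every set of alternatives with bounded likelihood ratio and for every Gaussian signal detection problem. For losses in a reproducing kernel Hilbert space we compute the optimal size explicitly; it can be as small as $1/n$. Finally, we show that every distribution-free uncertainty set induces a valid additive regularizer, at the cost of a sharp factor $e$. Consequently, in the worst case over populations, DRO is exactly as strong as uniform convergence, up to constants.
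\end{abstract}

\section{Introduction}
In distributionally robust optimization (DRO), a learner turns a sample $S$ into a set $\Us(S)$ of distributions and scores each model $f$ by its largest risk $\sup_{Q\in\Us(S)}\E_Q[\ell_f]$. Whenever $\Us(S)$ contains the population $P$, this score bounds the true risk of all models at once. The argument never mentions the complexity of the model class, and its whole cost lies in the size of $\Us(S)$.

Much work has therefore gone into finding small sets that still contain $P$. A Wasserstein ball in $d$ dimensions needs radius about $n^{-1/d}$ \citep{esfahani}. \citet{staib} proposed balls in maximum mean discrepancy (MMD), for which radius $n^{-1/2}$ suffices, and bounded the resulting objective by a Hilbert norm penalty. \citet{zeng} then showed that the excess risk of MMD DRO depends on the loss of the best model alone.

Each of these results concerns one family of sets, and none says what the approach can achieve at best. The known optimality theorems for DRO \citep{vanparys,bennouna} are asymptotic, and concern regimes in which the richness of the loss class drops out. Two basic questions remain. How small can a set that contains the population be? And can such a set do anything that uniform convergence and regularization cannot?

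We address both questions for arbitrary loss classes. The first leads back to MMD DRO, in a new role: the optimal size, among sets of all shapes, is the value of an MMD DRO problem whose ``data points'' are perturbations of $P$. The answer to the second depends on the population. At a given $P$, DRO can gain as much as squaring the sample size, and no more. In the worst case over $P$, it gains only a constant factor. Our contributions are:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We characterize the smallest uncertainty set at each population up to constants (Theorem~\ref{thm:main}). The lower bound is unconditional. The upper bound needs bounded density ratios or, asymptotically, a Donsker class, and we show that some such condition is necessary.
\item We prove a general converse to the second moment ($\chi^2$) method. It gives the sample complexity of testing a simple null against any set of bounded alternatives, and of detecting any set of signals in Gaussian noise (Corollary~\ref{cor:testing}).
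\item We find the optimal MMD radius for every bounded kernel and every population, with no density assumption (Theorem~\ref{thm:kernel}).
\item We show that every distribution-free uncertainty set yields an additive regularizer, with sharp constant $e$ (Theorem~\ref{thm:reg}), and deduce that DRO and uniform convergence have the same minimax rate for every loss class (Corollary~\ref{cor:uc}).
\end{enumerate}

\section{Background and Related Work}
Data lie in a standard Borel space $\Zs$. We identify a model with its loss $\ell:\Zs\to\reals$ and write $Q\ell=\E_{z\sim Q}[\ell(z)]$ and $\osc(\ell)=\sup\ell-\inf\ell$. Throughout, $\Ls$ is a class of measurable losses with $\osc(\ell)\le1$ that contains the zero function. To avoid measurability questions we take $\Ls$ countable; a class that is separable in the supremum norm may be replaced by a dense subset. The sample $S=(z_1,\dots,z_n)$ is i.i.d.\ with empirical distribution $\Pn$. We assume $n\ge2$ and $0<\delta\le1/8$.

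\begin{definition}
An \emph{uncertainty set} is a rule, possibly randomized, that maps $S$ to a set $\Us(S)$ of distributions. Its \emph{certificate}, assumed measurable, is $J_S(\ell)=\sup_{Q\in\Us(S)}Q\ell$. The rule is \emph{$\delta$-honest} over a family $\Ps$ if $\Pr_{S\sim Q^n}(Q\in\Us(S))\ge1-\delta$ for every $Q\in\Ps$.
\end{definition}
Honesty is the hypothesis of the DRO Generalization Principle of \citet{staib}. It implies
\begin{equation}\label{eq:valid}
\Pr_{S\sim Q^n}\big(Q\ell\le J_S(\ell)\text{ for all }\ell\in\Ls\big)\ge1-\delta\qquad\text{for every }Q\in\Ps .
\end{equation}
Our lower bounds use only \eqref{eq:valid}. They therefore apply to any generalization bound that holds for all models simultaneously, whether or not it comes from DRO.

We measure conservatism in two ways. Let $\med$ denote the smallest median under $S\sim P^n$.
\begin{definition}
The \emph{price} of a loss $\ell$ at $P$ is $\rho_P(\ell)=\med\,(J_S(\ell)-P\ell)$. The \emph{width} at $P$ is $\med\,\sup_{\ell\in\Ls}(J_S(\ell)-P\ell)$. We write $W_n(P,\delta;\Ps)$ for the infimum of the width over all rules that are $\delta$-honest over $\Ps\ni P$, and $W_n(P,\delta)$ when $\Ps$ consists of all distributions.
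\end{definition}

The width has a familiar description through tests. Put $\Delta(Q)=\sup_{\ell\in\Ls}(Q\ell-P\ell)\ge0$.
\begin{fact}\label{fact:test}
$W_n(P,\delta;\Ps)$ is the infimum of all $r\ge0$ for which some (randomized) event $A$ satisfies
\begin{equation}\label{eq:test}
P^n(A)\ge\tfrac12,\qquad Q^n(A)\le\delta\quad\text{for all }Q\in\Ps\text{ with }\Delta(Q)>r .
\end{equation}
\end{fact}
Indeed, given a rule of width $r$, take $A=\{J_S(\ell)\le P\ell+r\text{ for all }\ell\}$ and use \eqref{eq:valid}. Given $A$, output $\{Q:\Delta(Q)\le r\}$ on $A$ and $\Ps$ otherwise.

\paragraph{Maximum Mean Discrepancy (MMD).}
A kernel $k$ has a reproducing kernel Hilbert space (RKHS) $\Hs$ and a feature map $\phi(z)=k(z,\cdot)$. With $\mu_Q=\E_Q[\phi]$, one sets $\dMMD(P,Q)=\|\mu_P-\mu_Q\|_\Hs$ \citep{gretton}. This equals $\Delta(Q)$ when $\Ls$ is the unit ball of $\Hs$. MMD DRO was introduced by \citet{staib} and dualized by \citet{zhu}. \citet{dellaporta} extend its excess risk bound to contaminated data and construct a kernel and loss for which the bound is minimax. Balls in other integral probability metrics are studied by \citet{husain} and \citet{fang}.

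\paragraph{Further related work.}
\citet{bertsimas} build uncertainty sets by inverting goodness-of-fit tests. \citet{vanparys} pose the problem of finding the least conservative certificate and solve it in the large deviations limit; \citet{bennouna} treat other limits. Testing rates are known to govern the size of adaptive confidence sets, for example in $L^2$ \citep{robins} and in Wasserstein distance \citep{deo}.

The minimax error of a test equals a total variation distance to a convex hull of product measures \citep{lecam}, which can rarely be computed. The standard lower bound replaces it by a second moment that involves only pairwise inner products of the alternatives \citep{ingster}. This bound has been matched one problem at a time, by designing a suitable test \citep{baraud,valiant,wei}. It can miss the sharp constant, which has led to refinements that condition on the noise \citep{perry}. \citet{polyanskiy} prove tightness of a two-point $\chi^2$ bound for estimating linear functionals over convex classes. To our knowledge, no converse was known for arbitrary sets of alternatives. Our main tool is reverse hypercontractivity \citep{borell,mossel}.

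Section~\ref{sec:reg} uses a random finitely supported population, as in no-free-lunch theorems. Related constructions show that generalization bounds must be loose in certain overparameterized settings \citep{bartlett,gastpar}.

\section{Optimal generalization bounds via MMD DRO}\label{sec:main}
Fix a population $P$, and let $\ip\cdot\cdot$ be the inner product of $L^2(P)$. For bounded $g\ge-1$ with $Pg=0$, let $Q_g$ be the distribution with density $1+g$ relative to $P$. We abbreviate $\Delta(g)=\Delta(Q_g)=\sup_{\ell\in\Ls}\ip g\ell$, which is positively homogeneous in $g$. Let
\[
H=\{h\in L^2(P):Ph=0,\ |h|\le1\}.
\]
For a Borel distribution $\pi$ on $H$, called a \emph{prior}, $h$ and $h'$ denote independent draws from $\pi$. Define
\begin{equation}\label{eq:gamma}
\Gamma_n(P,\delta)=\sup_\pi\Big\{\E_\pi[\Delta(h)]\;:\;\E_\pi\big[e^{n\ip h{h'}}\big]\le1/\delta\Big\}.
\end{equation}
This is an MMD DRO adversary's problem with loss $\Delta$. Indeed, for the kernel $e^{n\ip h{h'}}$ on $H$, the squared MMD between $\pi$ and the point mass at $0$ is $\E_\pi[e^{n\ip h{h'}}]-1$. So the constraint describes an MMD ball of radius $\sqrt{1/\delta-1}$.

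Write $\Ps_\kappa=\{Q:Q\le\kappa P\}$. Our main result is the following.

\begin{theorem}\label{thm:main}
For every loss class $\Ls$, population $P$, sample size $n$, level $\delta\le1/8$ and $\kappa\ge2$,
\begin{equation}\label{eq:main}
\tfrac16\,\Gamma_n(P,\delta)\;\le\;W_n(P,\delta;\Ps_\kappa)\;\le\;2(\kappa+1)\,\Gamma_n(P,\delta).
\end{equation}
For honesty over all distributions, $W_n(P,\delta)\ge\Gamma_n(P,\delta)/6$ always holds. If $\Ls$ is $P$-Donsker, then for fixed $\delta$ also
\begin{equation}\label{eq:donsker}
W_n(P,\delta)\le6\,\Gamma_n(P,\delta)+o(n^{-1/2}).
\end{equation}
\end{theorem}
The constants in \eqref{eq:main} do not depend on the dimension, the class or the confidence level. The family $\Ps_\kappa$ covers the usual nonparametric model of densities bounded above and below. It also covers \emph{all} label distributions in classification with a known covariate distribution, provided $P(y\mid x)\ge1/\kappa$. In \eqref{eq:donsker} the remainder is negligible as soon as some loss has positive variance under $P$: the point mass at $h=(\ell-P\ell)/\sqrt n$ shows $\Gamma_n\ge\Var_P(\ell)/\sqrt n$.

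\subsection{From second moments to tests}
The upper bound is the harder direction. If no prior on the alternatives has a small second moment, Hilbert space duality gives a statistic with small norm under $P^n$ and large \emph{mean} under each alternative. That is not yet a test, since the mean could come from very rare samples. We fix this by squaring the statistic and averaging it over random corruptions of the sample. The next lemma shows that the result is large with high probability.

\begin{lemma}\label{lem:reverse}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs. Suppose that the conditional law of $Y_i$ given $X_i$ is always at least one half of the law of $Y_i$, as a measure. Then every measurable $F\ge0$ satisfies
\begin{equation}\label{eq:reverse}
\E\left[\frac1{\E[F(Y)^2\mid X]}\right]\le\frac1{(\E[F(Y)])^2}.
\end{equation}
\end{lemma}
This is a reverse hypercontractive inequality of the kind established by \citet{mossel}, with exponents $1/2$ and $-1$. Appendix~\ref{app:main} gives a short direct proof. The lemma yields both directions of the theorem. For a nonempty set $\As$ of perturbations, let
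\[
M_n(\As)=\inf_\pi\E_\pi\big[(1+\ip g{g'})^n\big],
\]
where $\pi$ ranges over finitely supported distributions on $\As$.

\begin{proposition}\label{prop:two}
\begin{enumerate}
\item[(a)] Suppose $1+g\le\kappa$ for all $g\in\As$. There is a statistic $G\ge0$ with
\[
\E_{P^n}[G]=1\qquad\text{and}\qquad\E_{Q_g^n}[1/G]\le\frac1{M_n(\As/(\kappa+1))}\quad\text{for all }g\in\As .
\]
\item[(b)] For every prior $\pi$ on $H$ and every randomized event $A$,
\[
\E_\pi\big[Q_{h/2}^n(A)\big]\ge\frac{P^n(A)^2}{\E_\pi[(1+\ip h{h'})^n]} .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $L_g=\prod_{i=1}^n(1+g(z_i))$. In $L^2(P^n)$, the inner product of $L_g$ and $L_{g'}$ is $(1+\ip g{g'})^n$.

(a) Put $\tau=1/(\kappa+1)$ and $M=M_n(\tau\As)\ge1$. Let $f$ be the element of least norm in the closed convex hull of $\{L_{\tau g}:g\in\As\}$. Then $\|f\|^2=M$, and the optimality condition for $f$ gives
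\[
\E_{Q_{\tau g}^n}[f]=\E_{P^n}[fL_{\tau g}]\ge M\qquad\text{for all }g\in\As .
\]
Given the sample $S$, form $Y$ by independently keeping each point with probability $\tau$ and otherwise replacing it by a fresh draw from $P$. Define
\[
G(S)=\E[f(Y)^2\mid S]/M .
\]
If $S\sim P^n$ then $Y\sim P^n$, so $\E[G]=1$. If $S\sim Q_g^n$ then $Y\sim Q_{\tau g}^n$. The conditional law of $Y_i$ is at least $(1-\tau)P$, and $(1-\tau)P\ge\frac12Q_{\tau g}$ because $1+\tau(\kappa-1)=2(1-\tau)$. Lemma~\ref{lem:reverse} with $F=|f|$ now gives $\E[1/G]\le M/M^2$.

(b) Let $L=\E_\pi[L_h]$ and $\tilde L=\E_\pi[L_{h/2}]$. Draw $S\sim P^n$ and form $Y$ as above with $\tau=1/2$, so that $\E[L(Y)\mid S]=\tilde L(S)$. With expectations under $P^n$, Lemma~\ref{lem:reverse} for $F=\sqrt L$ gives
\[
\E[1/\tilde L]\le(\E\sqrt L)^{-2}\le\E[L^2].
\]
The last step is H\"older's inequality $1=\E L\le(\E\sqrt L)^{2/3}(\E L^2)^{1/3}$. Finally, Cauchy--Schwarz gives $P^n(A)^2\le\E[\mathbf 1_A\tilde L]\,\E[1/\tilde L]$.
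\end{proof}

We pass between the two forms of the second moment by the elementary inequalities
\begin{equation}\label{eq:elem}
(1+u)^n\le e^{nu}\quad(u\ge-1),\qquad\qquad e^{nu/2}\le1+(1+u)^n\quad(|u|\le1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Gamma=\Gamma_n(P,\delta)$.

\emph{Upper bound.} Let $\As=\{g:Q_g\in\Ps_\kappa,\ \Delta(g)>2(\kappa+1)\Gamma\}$, which we may assume nonempty. Note that $\As/(\kappa+1)\subseteq H$. We claim that $M_n(\As/(\kappa+1))\ge3/\delta$. Otherwise, by Jensen's inequality and \eqref{eq:elem}, some finitely supported prior on $\As/(\kappa+1)$ satisfies
\[
\E\big[e^{n\ip h{h'}/4}\big]\le\big(\E\big[e^{n\ip h{h'}/2}\big]\big)^{1/2}\le(1+3/\delta)^{1/2}\le1/\delta .
\]
The law of $h/2$ is then feasible in \eqref{eq:gamma} and has $\E[\Delta(h/2)]>\Gamma$, a contradiction. Take $G$ from Proposition~\ref{prop:two}(a). Markov's inequality, applied to $G$ and to $1/G$, gives
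\begin{equation}\label{eq:G}
P^n(G\le3)\ge\tfrac23,\qquad Q_g^n(G\le3)\le\delta\quad\text{for all }g\in\As .
\end{equation}
Fact~\ref{fact:test} now yields the upper bound in \eqref{eq:main}.

\emph{Lower bound.} The optimal width increases with $\Ps$, so it suffices to treat $\Ps_2$. Let $A$ and $r$ satisfy \eqref{eq:test}, and let $\pi$ be feasible in \eqref{eq:gamma}. Take any $s>0$ with $p=\pi(\Delta>s)>0$, and let $\pi_s$ be $\pi$ conditioned on $\{\Delta>s\}$. Then $\E_{\pi_s}[e^{n\ip h{h'}}]\le1/(\delta p^2)$. Choose $\lambda>0$ by
\[
\lambda^2=\frac{\log(1/\delta)}{4\log(1/(\delta p^2))}\le\frac14 .
\]
By \eqref{eq:elem} and Jensen's inequality, $\E_{\pi_s}[(1+\lambda^2\ip h{h'})^n]\le(\delta p^2)^{-\lambda^2}=\delta^{-1/4}$. Proposition~\ref{prop:two}(b), applied to the law of $\lambda h$, gives
\[
\E_{\pi_s}\big[Q^n_{\lambda h/2}(A)\big]\ge\delta^{1/4}/4>\delta .
\]
By \eqref{eq:test}, some $h$ with $\Delta(h)>s$ must therefore have $\Delta(\lambda h/2)\le r$. Since $\log(1/\delta)>2$,
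\[
s^2\le4r^2/\lambda^2\le16r^2\big(1+\log(1/p)\big).
\]
If $r=0$, this forces $\Delta=0$ almost surely. Otherwise it says that $\pi(\Delta^2>16r^2x)\le e^{1-x}$ for all $x>0$. Integrating, $\E_\pi[\Delta^2]\le32r^2$, and so $\E_\pi[\Delta]\le6r$.

The bound \eqref{eq:donsker} follows from \eqref{eq:G} by a discretization argument, given in Appendix~\ref{app:main}.
\end{proof}

The rule built above is tuned to $P$, but it is honest whichever member of the family generates the data. Thus $P$ can be viewed as a reference model whose correctness improves the certificate without being needed for its validity. Several references $P_1,P_2,\dots$ can be used together, provided the family lies below $\kappa P_j$ for each $j$. Choose weights $p_j>0$ summing to one and intersect the rules at levels $\delta p_j$. The result is $\delta$-honest and has width at most $2(\kappa+1)\Gamma_n(P_j,\delta p_j)$ at each $P_j$. Rescaling the prior as in the proof shows
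\[
\Gamma_n(P_j,\delta p_j)\le\sqrt{1+\frac{\log(1/p_j)}{\log(1/\delta)}}\;\Gamma_n(P_j,\delta).
\]
We make no claim that $G$ can be computed efficiently.

\subsection{Implications: hypothesis testing}
Proposition~\ref{prop:two}(a) uses no structure of the set of alternatives, so it has a consequence outside DRO. For a nonempty subset $\As$ of an inner product space, define
\[
N(\As)=\sup\Big\{t\ge0:\ \inf_\pi\E_\pi\big[e^{t\ip g{g'}}\big]\le2\Big\},
\]
with $\pi$ finitely supported on $\As$. This is the lower bound on sample size that the second moment method gives with its best prior. Let $n^*(\As)$ be the least number of samples for which some test has error at most $1/5$ under the null and under every alternative.

\begin{corollary}\label{cor:testing}
\begin{enumerate}
\item[(a)] For testing $P$ against any family $\{Q_g:g\in\As\}\subseteq\Ps_\kappa$,
\[
N(\As)\le n^*(\As)\le10(\kappa+1)^2N(\As)+1 .
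\]
\item[(b)] For testing $\mathcal N(0,I_d)$ against $\{\mathcal N(\theta,I_d):\theta\in\As\}$, with any $\As\subseteq\reals^d$,
\[
N(\As)\le n^*(\As)\le20N(\As)+1 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Write $N=N(\As)$. The lower bounds are classical. If $n<N$, then Jensen's inequality and \eqref{eq:elem} give mixtures of alternatives whose $\chi^2$ divergence from the null is at most $1+\eta$, for any $\eta>0$. Their total variation distance from the null is at most $\frac12\sqrt{1+\eta}$, whereas a test needs $3/5$.

For (a), let $t=n/(10(\kappa+1)^2)>N$. Every $\pi$ has $\E[e^{t\ip g{g'}}]>2$, hence $\E[e^{5t\ip g{g'}}]>32$. By \eqref{eq:elem}, $M_n(\As/(\kappa+1))\ge31$. Rejecting when $G>5$ gives errors at most $1/5$ and $5/31$.

For (b), reduce the sample to $X\sim\mathcal N(\sqrt n\theta,I_d)$ and let $Y=\frac12X+\frac{\sqrt3}2\xi$, with $\xi$ an independent standard Gaussian vector. \citet{borell} proved that the Gaussian noise operator $T_\tau$ with correlation $\tau$ satisfies $\|T_\tau\varphi\|_q\ge\|\varphi\|_p$ for $\varphi\ge0$, $q<p<1$ and $\tau^2\le(1-p)/(1-q)$. With $p=\tau=1/2$ and $q=-1$, this is \eqref{eq:reverse} for the pair $(X,Y)$, for every $\theta$ by translation. The likelihood ratios of $Y$ have inner products $e^{n\ip\theta{\theta'}/4}$. For $n>20N$, the least squared norm in their closed convex hull is thus at least $32$. Construct $G$ as in Proposition~\ref{prop:two}(a) and again reject when $G>5$.
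\end{proof}

In particular, up to these constants, the sample complexity depends only on the Gram matrix of the alternatives. A density testing problem and a Gaussian problem with the same Gram matrix are equally hard, with no smoothness, symmetry or convexity assumption.

\subsection{Comparison with uniform convergence}
Let $D_m(P)=\E\sup_{\ell\in\Ls}(\hat P_m\ell-P\ell)$ be the uniform deviation of $m$ samples from $P$. For any class, the most that DRO can gain over uniform convergence is to square the sample size.

\begin{proposition}\label{prop:square}
$\displaystyle D_{4n^2}(P)-\frac1{2n}\;\le\;W_n(P,\delta)\;\le\;2D_n(P)+\sqrt{\frac{\log(1/\delta)}{2n}}$.
\end{proposition}
\begin{proof}
For the upper bound take $A=\{\Delta(\Pn)\le2D_n(P)\}$. Use Markov's inequality under $P$, and Hoeffding's inequality for one witnessing loss under $Q$.

For the lower bound, let $A,r$ satisfy \eqref{eq:test}, put $m=4n^2$, and let $Q=\hat P_m$ be random. With probability at least $7/8$, the $n$ draws from $Q$ use distinct indices, and they are then i.i.d.\ from $P$. Hence $\E[Q^n(A)]\ge7/16$, so $\Pr(\Delta(\hat P_m)\le r)\ge7/16-\delta>1/4$. By bounded differences, $\Delta(\hat P_m)$ has standard deviation at most $1/(4n)$. Chebyshev's inequality gives $D_m(P)\le r+1/(2n)$.
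\end{proof}

This also shows that a finite-sample upper bound by $\Gamma_n$ needs some assumption. Let $P$ be uniform on $K$ points, and let $\Ls$ consist of the indicators of sets of size at most $4n^2$. Then $\Gamma_n\le4n^2/K$, while $D_{4n^2}\ge1-4n^2/K$ and so $W_n\ge3/4-4n^2/K$. A finite-sample formula that covers all classes together with unrestricted populations remains open.

\section{Connections to kernel methods}\label{sec:kernel}
For the losses treated by \citet{staib}, we can evaluate the optimal width and remove the density assumption at every $n$. Let $k$ be a bounded measurable kernel with separable RKHS $\Hs$, scaled so that $\sup_{z,z'}\|\phi(z)-\phi(z')\|_\Hs=1$. Let $\Ls$ be the unit ball of $\Hs$, and let $\Sigma_P$ be the covariance operator of $\phi$ under $P$.

\begin{theorem}\label{thm:kernel}
There are a universal constant $c>0$ and a constant $C_\delta$ depending only on $\delta$ such that, for every such kernel and every population,
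\[
c\left(\sqrt{\frac{\|\Sigma_P\|_\HS}n}+\frac1n\right)\le W_n(P,\delta)\le C_\delta\left(\sqrt{\frac{\|\Sigma_P\|_\HS}n}+\frac1n\right).
\]
\end{theorem}
For comparison, $\E[\dMMD(P,\Pn)^2]=\trace(\Sigma_P)/n$. The optimal set replaces the trace by the Hilbert--Schmidt norm, which can be far smaller. For the Gaussian kernel of bandwidth $\sigma$ and $P=\mathcal N(0,I_d)$, we have $\|\Sigma_P\|_\HS^2\le\E[k(z,z')^2]\le(1+4/\sigma^2)^{-d/2}$. For fixed $\sigma$ and $d$ a large enough multiple of $\log n$, the optimal width is thus of order $1/n$, while $\Pn$ is at distance of order $n^{-1/2}$ from $P$. So the squaring in Proposition~\ref{prop:square} does occur.

The lower bound comes from an explicit prior in \eqref{eq:gamma}. The upper bound is attained by the ball described next. Both proofs are in Appendix~\ref{app:kernel}.

\subsection{Algorithmic implications}
Let $P_0$ be any distribution chosen independently of $S$, such as a generative model trained on other data. Put $k_0(z,z')=\ip{\phi(z)-\mu_{P_0}}{\phi(z')-\mu_{P_0}}_\Hs$ and $B=5/\delta$, and compute
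\[
U_j=\frac1{n(n-1)}\sum_{i\ne i'}k_0(z_i,z_{i'})^j\quad(j=1,2),\qquad
\hat\epsilon^2=\left(2U_1+\frac{2B}n\Big(\sqrt{2U_2}+\frac{2B}n\Big)\right)_+ .
\]
\begin{proposition}\label{prop:ball}
For every population $P$, with probability at least $1-\delta$,
\[
\dMMD(P,P_0)\;\le\;\hat\epsilon\;\le\;C_\delta\left(\dMMD(P,P_0)+\sqrt{\frac{\|\Sigma_P\|_\HS}n}+\frac1n\right).
\]
\end{proposition}
The MMD ball of radius $\hat\epsilon$ around $P_0$ is therefore honest over all distributions. It gives $P\ell_f\le P_0\ell_f+\hat\epsilon\|\ell_f\|_\Hs$ for all models with $\ell_f\in\Hs$, which includes Gaussian kernel ridge regression. Calibrating a radius by U-statistics is a known idea \citep{robins}, and \citet{blanchard} give upper bounds of this type for tests on Hilbert-space means. The new part of Theorem~\ref{thm:kernel} is that no set of any shape does better, at any population.

\section{Worst-case populations and connections to regularization}\label{sec:reg}
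Individual uncertainty sets have been linked to penalties on the variance \citep{namkoong}, the gradient \citep{gao} and the Hilbert norm \citep{staib} of the loss. We now show that every honest set gives a valid penalty. The penalty is $\rho_{\Pn}(\ell)$, the price that the set would charge for $\ell$ if the population were the sample itself. Let $e_n=(1-1/n)^{-n}$, so that $e<e_n\le4$ and $e_n\to e$.

\begin{theorem}\label{thm:reg}
Let $\Us$ be $\delta$-honest over all finitely supported distributions. For every population $P$, with probability at least $1-3\delta$,
\begin{equation}\label{eq:reg}
P\ell\le\Pn\ell+e_n\left(\rho_{\Pn}(\ell)+\frac{2\osc(\ell)}{\sqrt n}\right)\qquad\text{for all }\ell\in\Ls .
\end{equation}
The factor $e_n$ cannot be replaced by a constant smaller than $e$, even if a further $o(1)$ term is allowed.
\end{theorem}
\begin{proof}
Draw independent uniform indices $I_1,\dots,I_n$ and let $S^*=(z_{I_1},\dots,z_{I_n})$. Let $\xi_i=1$ if $i$ was never drawn and $\xi_i=0$ otherwise, so that $a:=\E[\xi_i]=1/e_n$. Form $\tilde S$ from $S$ by replacing each undrawn $z_i$ with a fresh $z_i'\sim P$, and let $\tilde P$ be its empirical distribution. The sample $\tilde S$ is independent of the indices, and $S^*$ consists of its entries at those indices. Given $\tilde S$, the sample $S^*$ is therefore i.i.d.\ from $\tilde P$. By \eqref{eq:valid},
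\begin{equation}\label{eq:fail}
\Pr\big(J_{S^*}(\ell)<\tilde P\ell\text{ for some }\ell\big)\le\delta .
\end{equation}

Now condition on a sample $S$ that violates \eqref{eq:reg}, and fix the first violating loss $\ell$. The difference
\[
T=\tilde P\ell-\Pn\ell=\frac1n\sum_i\xi_i\big(\ell(z_i')-\ell(z_i)\big)
\]
has mean $a(P\ell-\Pn\ell)$. The $\xi_i$ have equal nonpositive covariances, so the largest eigenvalue of their covariance matrix is $a-\E[\xi_1\xi_2]\le a$. Conditioning on $\xi$,
\[
\Var(T)\le\frac an\Var_P(\ell)+\frac a{n^2}\sum_i(P\ell-\ell(z_i))^2\le\frac{\osc(\ell)^2}{2n}.
\]
By Chebyshev's inequality and the violation of \eqref{eq:reg}, $T>\rho_{\Pn}(\ell)$ with probability at least $7/8$. By the definition of the price, $J_{S^*}(\ell)\le\Pn\ell+\rho_{\Pn}(\ell)$ with probability at least $1/2$. Both hold with probability at least $3/8$, and then $J_{S^*}(\ell)<\tilde P\ell$. Comparing with \eqref{eq:fail}, violating samples have probability at most $8\delta/3$.

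For sharpness, let $\Zs=\mathbb N$, and let $\Ls$ contain the indicators of cofinite sets. Let $N_1(S)$ count the points seen exactly once. \citet{mcallester} show that, with probability $1-\delta$, the mass outside the sample is at most $b(S)=N_1(S)/n+5\sqrt{\log(3/\delta)/n}$. So $\Us(S)=\{Q:Q(\mathbb N\setminus S)\le b(S)\}$ is $\delta$-honest. Let $P$ be uniform on $n^3$ points, so that $S$ has distinct entries with probability tending to one. For $\ell=\mathbf 1_{\mathbb N\setminus S}$ we have $P\ell-\Pn\ell\ge1-n^{-2}$. But $N_1(S^*)/n\to1/e$ in probability, so $\rho_{\Pn}(\ell)\le1/e+o(1)$.
\end{proof}

The price is defined one loss at a time, yet it controls all losses simultaneously. This determines the worst-case power of DRO. Let $\bar\rho(\ell)=\sup_P\rho_P(\ell)$, and let
\[
R_n(\Ls)=\sup_P\ \E\sup_{\ell\in\Ls}(P\ell-\Pn\ell)
\]
be the worst-case rate of uniform convergence.

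\begin{corollary}\label{cor:uc}
Let $\Us$ be $\delta$-honest over all distributions. Then the ball
\[
\{Q:Q\ell\le\Pn\ell+36\bar\rho(\ell)\text{ for all }\ell\in\Ls\}
\]
is $3\delta$-honest, and $\sup_{\ell\in\Ls}\bar\rho(\ell)\ge R_n(\Ls)/40$. Conversely, some $\delta$-honest ball around $\Pn$ has $\sup_\ell\bar\rho(\ell)\le C\sqrt{\log(1/\delta)}\,R_n(\Ls)$, with $C$ universal.
\end{corollary}
\begin{proof}
Given two points, let $P$ be uniform on them, and let $Q$ shift mass $1/(4\sqrt n)$ toward the one with the larger value of $\ell$. The total variation distance between $P^n$ and $Q^n$ is at most $\frac12\sqrt{e^{1/4}-1}<3/8$. The event $\{J_S(\ell)\le P\ell+\rho_P(\ell)\}$ thus has $Q^n$-probability above $\delta$, and \eqref{eq:valid} forces $Q\ell\le P\ell+\rho_P(\ell)$. Hence $\bar\rho(\ell)\ge\osc(\ell)/(4\sqrt n)$. Substituting in \eqref{eq:reg} gives the first claim.

Let $\rho^*=\sup_\ell\bar\rho(\ell)$ and $\omega=\sup_\ell\osc(\ell)$. The variable $\sup_\ell(P\ell-\Pn\ell)$ has median at most $36\rho^*$ and standard deviation at most $\omega/(2\sqrt n)\le2\rho^*$. Its mean is therefore at most $38\rho^*$.

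Conversely, let $\epsilon=R_n(\Ls)+\omega\sqrt{\log(1/\delta)/(2n)}$. By McDiarmid's inequality, the ball $\{Q:Q\ell\le\Pn\ell+\epsilon\text{ for all }\ell\}$ is $\delta$-honest. Its prices are at most $\epsilon+\omega/(2\sqrt n)$. Since $0\in\Ls$, Khintchine's inequality for two-point populations gives $R_n(\Ls)\ge c\,\omega/\sqrt n$.
\end{proof}

A guarantee that depends only on the optimal loss, such as that of \citet{zeng}, therefore does not avoid complexity. If an uncertainty set charges at most $r$ for each of a collection of losses, at every population, then that collection satisfies uniform convergence at rate $O(r)$.

\begin{thebibliography}{99}\small
\bibitem[Baraud(2002)]{baraud} Y.~Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8, 2002.
\bibitem[Bartlett and Long(2021)]{bartlett} P.~L. Bartlett and P.~M. Long. Failures of model-dependent generalization bounds for least-norm interpolation. \emph{Journal of Machine Learning Research}, 22, 2021.
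\bibitem[Bennouna and Van Parys(2021)]{bennouna} A.~Bennouna and B.~Van Parys. Learning and decision-making with data: optimal formulations and phase transitions. arXiv:2109.06911, 2021.
\bibitem[Bertsimas et~al.(2018)]{bertsimas} D.~Bertsimas, V.~Gupta, and N.~Kallus. Robust sample average approximation. \emph{Mathematical Programming}, 171, 2018.
\bibitem[Blanchard and Fermanian(2021)]{blanchard} G.~Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv preprint, 2021.
\bibitem[Borell(1982)]{borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 180, 1982.
\bibitem[Dellaporta et~al.(2026)]{dellaporta} C.~Dellaporta, A.~Barp, and F.-X. Briol. MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.
\bibitem[Deo and Randrianarisoa(2023)]{deo} N.~Deo and T.~Randrianarisoa. On adaptive confidence sets for the Wasserstein distances. \emph{Bernoulli}, 29, 2023.
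\bibitem[Fang et~al.(2026)]{fang} L.~Fang, J.~Cheng, G.~A. Hanasusanto, and Y.~Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.
\bibitem[Gao et~al.(2017)]{gao} R.~Gao, X.~Chen, and A.~J. Kleywegt. Wasserstein distributional robustness and regularization in statistical learning. arXiv:1712.06050, 2017.
\bibitem[Gastpar et~al.(2024)]{gastpar} M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Fantastic generalization measures are nowhere to be found. In \emph{ICLR}, 2024.
\bibitem[Gretton et~al.(2012)]{gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{Journal of Machine Learning Research}, 13, 2012.
\bibitem[Husain(2020)]{husain} H.~Husain. Distributional robustness with IPMs and links to regularization and GANs. In \emph{NeurIPS}, 2020.
\bibitem[Ingster and Suslina(2003)]{ingster} Y.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
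\bibitem[Le Cam(1973)]{lecam} L.~Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1, 1973.
\bibitem[McAllester and Schapire(2000)]{mcallester} D.~McAllester and R.~E. Schapire. On the convergence rate of Good--Turing estimators. In \emph{COLT}, 2000.
\bibitem[Mohajerin Esfahani and Kuhn(2018)]{esfahani} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Mathematical Programming}, 171, 2018.
\bibitem[Mossel et~al.(2013)]{mossel} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 23, 2013.
\bibitem[Namkoong and Duchi(2017)]{namkoong} H.~Namkoong and J.~C. Duchi. Variance-based regularization with convex objectives. In \emph{NeurIPS}, 2017.
\bibitem[Perry et~al.(2020)]{perry} A.~Perry, A.~S. Wein, and A.~S. Bandeira. Statistical limits of spiked tensor models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56, 2020.
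\bibitem[Pisier(1986)]{pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.
\bibitem[Polyanskiy and Wu(2019)]{polyanskiy} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem[Robins and van der Vaart(2006)]{robins} J.~Robins and A.~van der Vaart. Adaptive nonparametric confidence sets. \emph{Annals of Statistics}, 34, 2006.
\bibitem[Staib and Jegelka(2019)]{staib} M.~Staib and S.~Jegelka. Distributionally robust optimization and generalization in kernel methods. In \emph{NeurIPS}, 2019. arXiv:1905.10943.
\bibitem[Valiant and Valiant(2017)]{valiant} G.~Valiant and P.~Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing}, 46, 2017.
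\bibitem[van der Vaart and Wellner(1996)]{vdv} A.~van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Van Parys et~al.(2021)]{vanparys} B.~Van Parys, P.~Mohajerin Esfahani, and D.~Kuhn. From data to decisions: distributionally robust optimization is optimal. \emph{Management Science}, 67, 2021.
\bibitem[Wei and Wainwright(2020)]{wei} Y.~Wei and M.~J. Wainwright. The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. \emph{IEEE Transactions on Information Theory}, 66, 2020.
\bibitem[Zeng and Lam(2022)]{zeng} Y.~Zeng and H.~Lam. Generalization bounds with minimal dependency on hypothesis class via distributionally robust optimization. In \emph{NeurIPS}, 2022.
\bibitem[Zhu et~al.(2021)]{zhu} J.-J. Zhu, W.~Jitkrittum, M.~Diehl, and B.~Sch\"olkopf. Kernel distributionally robust optimization. In \emph{AISTATS}, 2021.
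\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
We use the convention $1/0=\infty$. By truncation we may assume $F$ is bounded, and the claim is trivial if $\E[F(Y)]=0$.

First let $n=1$. Let $\nu$ be the law of $Y$, and normalize so that $\nu F^2=1$. Write the conditional law of $Y$ as $\frac12\nu+\frac12R(X,\cdot)$, where $R$ is a Markov kernel with $\E[R(X,\cdot)]=\nu$. By convexity,
\[
\E\left[\frac1{\E[F(Y)^2\mid X]}\right]=\E\left[\frac2{1+(RF^2)(X)}\right]\le\nu\left(\frac2{1+F^2}\right).
\]
The identity $(1+s^2)(5-4s+s^2)=4+(s-1)^4$ shows that $2/(1+s^2)\le(5-4s+s^2)/2$. With $m=\nu F$, the right side above is therefore at most $3-2m$. This is at most $m^{-2}$ by the AM--GM inequality.

For $n>1$, write $X=(X',X_n)$ and $Y=(Y',Y_n)$. Fix $X'$ and set
\[
\Phi(y)=\E[F(Y',y)^2\mid X']^{1/2},\qquad\bar F(y')=\E[F(y',Y_n)].
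\]
The case $n=1$ applied to $\Phi$, followed by Minkowski's integral inequality, gives
\[
\E\left[\frac1{\E[F(Y)^2\mid X]}\,\middle|\,X'\right]\le\frac1{(\E_{Y_n}[\Phi(Y_n)])^2}\le\frac1{\E[\bar F(Y')^2\mid X']}.
\]
Average over $X'$ and apply the induction hypothesis to $\bar F$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:donsker}]
Fix $\xi>0$ and put $b=\log(1/\delta)/\xi$ and $\mathbb G_n=\sqrt n(\Pn-P)$. For a finite partition of $\Zs$ into cells of positive $P$-mass, let $\Pi$ be conditional expectation under $P$ given the cell. Put $u_\ell=\ell-\Pi\ell$, so that $|u_\ell|\le1$ and $Pu_\ell=0$.

\emph{Choosing the partition.} We claim that some partition satisfies
\begin{equation}\label{eq:partition}
\limsup_n\E\sup_\ell|\mathbb G_nu_\ell|<\xi/10,\qquad b\sup_\ell Pu_\ell^2\le\xi/2 .
\end{equation}
A Donsker class is totally bounded in the standard deviation seminorm, and $\mathbb G_n$ is asymptotically equicontinuous on it in mean \citep[Section 2.3]{vdv}. So there are $\eta>0$ with $4b\eta^2\le\xi/2$ and a finite $\eta$-net $\{\ell_j\}$ such that
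\[
\limsup_n\E\sup_\ell|\mathbb G_n(\ell-\ell_{j(\ell)})|\le\xi/40,
\]
where $\ell_{j(\ell)}$ is a nearest net point. Choose a partition with $\sum_j\|u_{\ell_j}\|_{L^2(P)}\le\min(\eta,\xi/40)$, merging null cells into a cell of positive mass. With $j=j(\ell)$,
\[
u_\ell=(\ell-\ell_j)-\Pi(\ell-\ell_j)+u_{\ell_j}.
\]
This gives $\|u_\ell\|_{L^2(P)}\le2\eta$. Moreover, $\mathbb G_n\Pi v$ is the conditional expectation of $\mathbb G_nv$ given the cells of the sample points. By Jensen's inequality, each of the three terms contributes at most $\xi/40$ to the limit superior in \eqref{eq:partition}. This proves the claim.

\emph{The test.} Let $\lambda=b/\sqrt n$, and take $n$ large enough that $\lambda\le1/2$. Form $\tilde S$ by redrawing each sample point from $P$ conditioned on its cell. Let $A=A_1\cap A_2\cap A_3$, where
\begin{align*}
A_1&=\{\Pn(E)\le\tfrac32P(E)\text{ for every cell }E\},\\
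A_2&=\{\Pn(u_\ell+\lambda u_\ell^2)\le2\xi/\sqrt n\text{ for every }\ell\},\\
A_3&=\{G(\tilde S)\le3\}.
\end{align*}
Here $G$ satisfies \eqref{eq:G} with $\kappa=2$, and we take $G=1$ if the set $\As$ there is empty.

Under $P$, the probability of $A_1$ tends to one. By symmetrization and the contraction inequality, \eqref{eq:partition} implies $\E\sup_\ell|\Pn u_\ell^2-Pu_\ell^2|\to0$. With Markov's inequality, $A_2$ therefore has probability at least $9/10-o(1)$. Since $\tilde S\sim P^n$, the event $A_3$ has probability at least $2/3$. Hence $P^n(A)\ge1/2$ for large $n$.

Now let $Q$ be any distribution with $\Delta(Q)>6\Gamma_n+3\xi/\sqrt n$. There are three cases.
\begin{enumerate}
\item Some cell has $Q(E)>2P(E)$. By Hoeffding's inequality, $Q^n(A_1)\le\delta$ for all large $n$, uniformly in $Q$.
\item Some loss has $Qu_\ell>3\xi/\sqrt n$. Using $e^{-x-x^2}\le1-x$ for $|x|\le1/2$,
\[
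Q^n(A_2)\le e^{2\lambda\xi\sqrt n}(1-\lambda Qu_\ell)^n\le e^{-b\xi}=\delta .
\]
\item Neither holds. Then the law $\tilde Q$ of a point of $\tilde S$ lies in $\Ps_2$, and $\tilde Q\ell=Q\ell-Qu_\ell$. So $\Delta(\tilde Q)>6\Gamma_n$, and $Q^n(A_3)\le\delta$ by \eqref{eq:G}.
\end{enumerate}
Fact~\ref{fact:test} gives $W_n(P,\delta)\le6\Gamma_n+3\xi/\sqrt n$ for large $n$, and $\xi$ was arbitrary.
\end{proof}

\section{Kernel bounds}\label{app:kernel}
\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Let $\psi=\phi-\mu_{P_0}$, so that $\|\psi\|\le1$. Put $t=\dMMD(P,P_0)$, $V=\E_P[\psi\otimes\psi]$ and $v=\|V\|_\HS$. Then $v\le\|\Sigma_P\|_\HS+t^2$, $\E[U_1]=t^2$ and $\E[U_2]=v^2$.

A U-statistic with symmetric kernel $q$ has variance at most
\[
\frac4n\,\E\big[(\E[q(z,z')\mid z])^2\big]+\frac4{n^2}\,\E[q^2].
\]
For $q=k_0$, the two expectations are at most $vt^2$ and $v^2$. For $q=k_0^2$, the conditional mean $\ip{\psi(z)}{V\psi(z)}_\Hs$ lies in $[0,v]$ and has mean $v^2$, so they are at most $v^3$ and $v^2$. By Chebyshev's inequality and AM--GM, with probability at least $1-\delta$,
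\[
|U_1-t^2|\le\frac{t^2}2+\frac{Bv}n,\qquad|U_2-v^2|\le\frac{v^2}2+\frac{Bv}n .
\]
The second inequality gives $v\le\sqrt{2U_2}+2B/n$, and the first then gives $t\le\hat\epsilon$. On the same event, $\sqrt{2U_2}=O(v+B/n)$ and so $\hat\epsilon^2=O(t^2+Bv/n+B^2/n^2)$. Substituting the bound on $v$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The upper bound is Proposition~\ref{prop:ball} with $P_0=P$.

\emph{The term $1/n$.} Choose $z$ with $\|\phi(z)-\mu_P\|\ge1/3$. Let $Q$ be the mixture of $P$ with a point mass of weight $1/(2n)$ at $z$. Then $Q^n\ge P^n/2$, so any event in \eqref{eq:test} has $Q^n(A)\ge1/4>\delta$. Hence $W_n(P,\delta)\ge\dMMD(P,Q)\ge1/(6n)$.

\emph{The prior.} It remains to treat the case $\|\Sigma_P\|_\HS\ge1/n$. Project $\phi-\mu_P$ onto finitely many leading eigenvectors of $\Sigma_P$. This gives a centered map $\psi$ into a Euclidean space, with $\|\psi\|\le1$, whose covariance has Hilbert--Schmidt norm $s\ge\|\Sigma_P\|_\HS/2$. The kernel $\bar k(z,z')=\psi(z)\cdot\psi(z')$ has $L^2(P\otimes P)$ norm $s$.

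Let $\gamma$ be a standard Gaussian vector, and let $\lambda^2=c_0/(ns)$ for a small universal constant $c_0\le1/2$, so that $\lambda\le1$. Define
\[
h_\gamma=\tfrac12\big(\sin(\lambda\gamma\cdot\psi)-P\sin(\lambda\gamma\cdot\psi)\big)\in H .
\]
For any measurable $b:\Zs\to[-1,1]$, put $V_b(\gamma)=\|P[b\,\psi\,h_\gamma]\|$. Note that $\Delta(h_\gamma)\ge V_1(\gamma)$.

\emph{Moments of $V_b$.} The covariance of $\psi$ has operator norm at most $s$. Hence $\|h_\gamma-h_{\gamma'}\|_{L^2(P)}\le\frac12\lambda\sqrt s\,\|\gamma-\gamma'\|$, and $\|P[b\psi u]\|\le\sqrt s\,\|u\|_{L^2(P)}$ for every $u$. So $V_b$ is $(\lambda s/2)$-Lipschitz. Next,
\[
\Lambda(z,z'):=\E\big[\sin(\lambda\gamma\cdot\psi(z))\sin(\lambda\gamma\cdot\psi(z'))\big]
=e^{-\lambda^2(\|\psi(z)\|^2+\|\psi(z')\|^2)/2}\sinh\big(\lambda^2\bar k(z,z')\big).
\]
Since $|x|\le|\sinh x|\le|x|e^{|x|}$, we have $|\Lambda|\le\lambda^2|\bar k|$ and $\bar k\Lambda\ge\lambda^2\bar k^2/e$. Centering $\Lambda$ in each variable does not increase its $L^2$ norm, so Cauchy--Schwarz gives $\E[V_b^2]\le\lambda^2s^2/4$. For $b=1$ the centering has no effect, because $P\psi=0$, and therefore
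\[
\E[V_1^2]=\tfrac14\,(P\otimes P)[\bar k\Lambda]\ge\lambda^2s^2/(4e).
\]
By Gaussian concentration there is a universal $C$ such that
\begin{equation}\label{eq:subg}
\E\exp\big(V_b^2/(C\lambda^2s^2)\big)\le2\qquad\text{for every }b .
\end{equation}
In particular $\E[V_1^4]=O(\lambda^4s^4)$. H\"older's inequality then gives $\E[V_1]\ge(\E V_1^2)^{3/2}/(\E V_1^4)^{1/2}\ge c_1\lambda s$, with $c_1>0$ universal.

\emph{Feasibility.} The overlap $u(\gamma,\gamma')=\ip{h_\gamma}{h_{\gamma'}}$ is odd in $\gamma$. Since $Ph_{\gamma'}=0$, its gradient in $\gamma$ has norm $\frac\lambda2V_b(\gamma')$ with $b=\cos(\lambda\gamma\cdot\psi)$. The Maurey--Pisier inequality \citep{pisier} states that $\E[e^F]\le\E[\exp(\frac{\pi^2}8\|\nabla F\|^2)]$ for a smooth, Lipschitz, mean-zero function $F$ of a standard Gaussian vector. Apply it in $\gamma$ with $\gamma'$ fixed, and exchange the order of integration:
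\[
\E\big[e^{nu}\big]\le\E_\gamma\E_{\gamma'}\exp\Big(\frac{\pi^2}{32}n^2\lambda^2V_{\cos(\lambda\gamma\cdot\psi)}(\gamma')^2\Big)\le2 .
\]
The last step follows from \eqref{eq:subg} when $c_0$ is small, because $n^2\lambda^4s^2=c_0^2$. The law of $h_\gamma$ is thus feasible in \eqref{eq:gamma}, and Theorem~\ref{thm:main} gives
\[
W_n(P,\delta)\ge\tfrac16\,\E[V_1]\ge\tfrac16\,c_1\sqrt{c_0s/n}.\qedhere
\]
\end{proof}

\end{document}
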